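\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{euscript}
\usepackage{enumerate}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{observ}{Observation}

\newcommand{\cS}{\mathscr{S}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cT}{\mathscr{T}}
\newcommand{\od}{\operatorname{od}}
\newcommand{\FMP}{\mathrm{FMP}}

\title{From Hall's Condition to NP-Hardness:\\ The Exact Dividing Line for Fractional Marriage\\ with Arbitrary Supplies and Infinitely Many Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
In the Fractional Marriage Problem (FMP) every girl picks, from her own list, a rational vector of fractions of boys summing to one. We give each boy an arbitrary rational supply, as in LP-rounding, and restrict the multisets of fractions, or shapes, to a class $\cS$. The Hall constant $\gamma(\cS)$ is the worst additive excess over the supplies that can be forced on an instance satisfying the weighted Hall condition, that is, on an instance whose LP relaxation is feasible.

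We prove that for \emph{every infinite} class $\cS$ the Hall constant is exactly the complexity threshold. Distinguishing solvable instances from instances that need an excess greater than $\beta$ is NP-Hard for all $\beta<\gamma(\cS)$ and takes polynomial time for all $\beta\geq\gamma(\cS)$. Unless NP = co-NP, no condition with short ``no certificates'' has a better worst-case guarantee than Hall's. For \emph{every finite} class, in contrast, some polynomial-time test is strictly better. For every class other than classical marriage we locate the threshold within an absolute constant factor of the largest Euclidean norm of a shape. For unit supplies we get the same order of magnitude, provided that $\cS$ contains all sufficiently fine shapes.

\section{Introduction}

Many approximation algorithms end by rounding a fractional assignment of clients to resources of limited capacity. When every client needs one unit of one resource, Hall's Marriage Theorem \cite{Hall} does this without loss, as in the work of An et al.\ on capacitated $k$-center \cite{An}. When a client needs parts of several resources, one settles for a theorem saying that the capacities are exceeded by at most a constant \cite{BF,Karp}. Such a theorem starts from a mere fractional solution. Could a stronger relaxation, or a different method altogether, guarantee a smaller constant on instances that really do have an integral solution?

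Lenchner \cite{Lenchner} introduced the Fractional Marriage Problem (FMP) as a model of this situation. He hoped for an analog of Hall's Theorem, and showed that an exact one is unlikely by proving the FMP NP-Complete, even when all fractions are $\frac12$. He asked where the line between easy and hard lies, and whether enlarging the supply of boys by a constant factor makes the problem tractable. We study both questions for all restrictions on the fractions at once.

An \textbf{instance} $\cF=(G,B,\{\cT_g\}_{g\in G},s)$ consists of a finite set $G$ of girls, a finite set $B$ of boys, a rational \textbf{supply} $s_b\geq0$ for each boy, and a finite nonempty list $\cT_g$ of tradeoffs for each girl. A \textbf{tradeoff} is a vector $t\in\mathbb{Q}_{\geq0}^B$ whose entries sum to $1$. Its nonzero entries are its \textbf{fragments}, and the multiset of its fragments is its \textbf{shape}. The problem of \cite{Lenchner} is the case of \textbf{unit supplies}, $s_b=1$ for all $b$.

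A \textbf{selection} $\sigma$ picks a tradeoff $\sigma(g)\in\cT_g$ for each girl. Its \textbf{load} is the vector $\ell(\sigma)=\sum_g\sigma(g)$, and its \textbf{overdraft} is the least $\beta\geq0$ with $\ell_b(\sigma)\leq s_b+\beta$ for all $b$. We write $\od(\cF)$ for the least overdraft of any selection, and call $\cF$ \textbf{solvable} if $\od(\cF)=0$. A solvable instance satisfies the \textbf{Hall condition}: whatever prices we put on the boys, the girls' cheapest tradeoffs together cost no more than the whole supply. That is,
\begin{equation}\label{eqn:hall}
\sum_{g\in G}\ \min_{t\in\cT_g}\langle v,t\rangle\ \leq\ \langle v,s\rangle\qquad\text{for all } v\in\mathbb{R}_{\geq0}^B .
\end{equation}
In the Classical Marriage Problem the only shape is $\{1\}$ and the supplies are $1$. There the vectors $v\in\{0,1\}^B$ give the familiar inequalities.

\begin{definition}
A \textbf{class} $\cS$ is any nonempty set of shapes, and an \textbf{$\cS$-instance} is an instance whose tradeoffs all have shapes in $\cS$. The \textbf{Hall constant} of $\cS$ is
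\[
\gamma(\cS)=\sup\{\od(\cF):\ \cF\text{ is an $\cS$-instance satisfying (\ref{eqn:hall})}\}.
\]
For fixed $\beta\geq0$, $\FMP(\cS,\beta)$ is the promise problem of distinguishing $\cS$-instances with $\od(\cF)=0$ from $\cS$-instances with $\od(\cF)>\beta$. The supplies are part of the input.
\end{definition}

For example, write $ij$ for the tradeoff $\{\frac12b_i,\frac12b_j\}$, give each of $b_1,\ldots,b_8$ the supply $\frac38$, and let
\begin{equation}\label{eqn:example}
\cT_{g_1}=\{12,\,34\},\qquad \cT_{g_2}=\{23,\,41,\,67,\,85\},\qquad \cT_{g_3}=\{56,\,78\}.
\end{equation}
If each girl spreads herself evenly over her list, every boy has load $\frac38$, so (\ref{eqn:hall}) holds. But in any selection $g_2$ shares a boy with $g_1$ or $g_3$. Hence $\gamma(\cS)\geq\frac58$ whenever $\cS$ contains the shape $\{\frac12,\frac12\}$.

The definition of $\gamma(\cS)$ makes no reference to computation. Our main result is that it is nevertheless the exact point at which the problem becomes NP-Hard.

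\begin{theorem}\label{thm:main} \textbf{Dividing Line Theorem.}
Let $\cS$ be a class of shapes, and allow arbitrary supplies.
\begin{enumerate}[(a)]
\item For every $\beta\geq\gamma(\cS)$, $\FMP(\cS,\beta)$ is decidable in polynomial time.
\item If $\cS$ is infinite, then $\FMP(\cS,\beta)$ is NP-Hard for every $\beta<\gamma(\cS)$.
\item If $\cS$ is finite, then $\FMP(\cS,\beta)$ is decidable in polynomial time for some $\beta<\gamma(\cS)$.
\end{enumerate}
\end{theorem}

Part (a) is just linear programming. It concerns the decision problem and does not produce a selection. The substance is part (b). It assumes no convexity or closure property of $\cS$, and it does not require us to know $\gamma(\cS)$. The reduction takes any one instance on which the Hall condition is misleading and turns it into an NP-Hardness proof with essentially the same gap.

\medskip

Let us compare this with what was known. Karp et al.\ \cite{Karp} proved a rounding theorem that gives overdraft less than $1$ under the Hall condition, so $\gamma(\cS)\leq1$ always. Lenstra, Shmoys and Tardos \cite{LST} treated clients that use a single resource, with a factor $2$ algorithm and factor $\frac32$ hardness. The closest earlier work is that of Charikar, Newman and Nikolov \cite{CNN}, who showed that it is NP-Hard to tell set systems of discrepancy zero from those whose discrepancy has the worst possible order of magnitude. Spielman and Zhang \cite{SZ} and Akbas and Sra \cite[Proposition C.2]{ASsmall} have results of the same kind in other discrepancy settings. These reductions start from particular matrices and lose a constant factor. Sharp jumps from trivial to NP-Hard are known for specific problems, such as SAT with bounded occurrences \cite{KST} and discrepancy with bounded set size \cite{AGH}. The idea of converting an arbitrary integrality gap into a hardness proof is due to Raghavendra \cite{Rag}, and appears for linear programs in Kumar et al.\ \cite{KMTV}. Those reductions start from Unique Games and concern an objective that is a sum. Ours starts from ordinary Label Cover, concerns the largest violation of any constraint, and produces exactly solvable instances in the ``yes'' case.

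\medskip

We begin in Section \ref{sec:hall} by proving part (a) and showing that $\gamma(\cS)$ is within a constant factor of the largest Euclidean norm of a shape. Section \ref{sec:lc} explains how a Label Cover instance prescribes loads on many copies of a fixed instance. In Section \ref{sec:hard} we realize these loads using only shapes from $\cS$, which proves part (b). Section \ref{sec:unit} returns to unit supplies, where we find the threshold up to a constant factor for classes containing all fine shapes. Section \ref{sec:finite} deals with finite classes. We close with some open questions.

\section{A Hall Theorem for the FMP}\label{sec:hall}

A \textbf{fractional solution} gives each girl a probability distribution on her list, in such a way that the expected load of each boy is at most his supply.

\begin{observ}\label{obs:lp} An instance satisfies the Hall condition iff it has a fractional solution.\end{observ}
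\noindent\textbf{Reason:} The possible expected loads form a polytope $P$, and the left side of (\ref{eqn:hall}) is $\min_{x\in P}\langle v,x\rangle$. By the separation theorem, $s$ lies outside the closed convex set $P+\mathbb{R}_{\geq0}^B$ iff this minimum exceeds $\langle v,s\rangle$ for some $v\geq0$.

\medskip

Thus the Hall condition can be tested in polynomial time. It holds when $\od(\cF)=0$ and fails when $\od(\cF)>\gamma(\cS)$. This proves Theorem \ref{thm:main}(a).

\begin{observ}\label{obs:max} $\gamma(\cS)$ is at least as large as any fragment of any shape in $\cS$.\end{observ}
\noindent\textbf{Reason:} Give one girl $q$ tradeoffs of that shape on disjoint sets of boys. Give each boy a supply of $1/q$ times his fragment, and let $q\to\infty$.

\medskip

\textbf{From now on we describe a tradeoff by listing only the fragments that matter.} The listed fragments will always be part of a shape in $\cS$. Each remaining fragment of that shape is put on a new boy of supply $1$ who appears in no other tradeoff. As in \cite{Lenchner}, we call such boys \textbf{free}. They are never overdrawn.

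We shall use two constructions. First, let $M$ be a matrix such that in each column the absolute values of the nonzero entries form a sub-multiset of a shape in $\cS$. The $\cS$-instance $\cF(M)$ has two boys $(i,+)$ and $(i,-)$ for each row $i$, both with supply $\frac12\sum_j|M_{ij}|$. It has one girl for each column $j$. She chooses a sign $x_j$ and puts $|M_{ij}|$ on the boy $(i,\operatorname{sign}(x_jM_{ij}))$ for each $i$ with $M_{ij}\neq0$. The load on $(i,\pm)$ is then his supply plus $\pm\frac12(Mx)_i$. Uniformly random signs are a fractional solution, and
\begin{equation}\label{eqn:matrix}
\od(\cF(M))=\tfrac12\min_{x}\|Mx\|_\infty ,
\end{equation}
where $x$ ranges over the sign vectors.

Second, let $t=(t_1,\ldots,t_k)$ be a list of positive rationals with Euclidean norm $\|t\|$. Let $A(t)$ be the matrix indexed by $\{0,1\}^k$ whose $(x,y)$ entry is $(-1)^{x_1+\cdots+x_{i-1}}t_i$ if $x$ and $y$ differ in coordinate $i$ alone, and $0$ otherwise. This is the classical construction by anticommuting matrices, a weighted form of the signed cube in \cite{Huang}. The matrix is symmetric, and the nonzero entries of each column are $t_1,\ldots,t_k$ up to sign. The two routes around any square of the cube have opposite signs, so
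\begin{equation}\label{eqn:cube}
A(t)^2=\|t\|^2I .
\end{equation}

Write $\|\cS\|=\sup_{t\in\cS}\|t\|$, a number in $(0,1]$.

\begin{theorem}\label{thm:norm} \textbf{Approximate Marriage Theorem.}
For every class $\cS$ we have $\frac12\|\cS\|\leq\gamma(\cS)\leq10\|\cS\|$.
\end{theorem}

\begin{proof}
Let $t\in\cS$. By (\ref{eqn:cube}), for any sign vector $x$ the entries of $A(t)x$ have mean square $\|t\|^2$. So $\od(\cF(A(t)))\geq\frac12\|t\|$ by (\ref{eqn:matrix}), which gives the lower bound.

The upper bound uses the Koml\'os conjecture, recently proved by Guo, Fang and Lu. We quote it from Akbas and Sra \cite[Theorem 2.4]{AS}: any finitely many vectors of Euclidean norm at most $1$ can be given signs so that every coordinate of the signed sum has absolute value less than $7$. We apply it through the halving argument of Lov\'asz, Spencer and Vesztergombi \cite{LSV}.

Take a fractional solution and perturb it so that all probabilities are dyadic, changing each expected load by at most $\|\cS\|/10$. Suppose that all probabilities are multiples of $2^{-j}$, where $j\geq1$. Each girl has an even number of tradeoffs whose probability is an odd multiple of $2^{-j}$. Pair them up. For a pair $t,t'$ we have $\|t-t'\|\leq\sqrt2\,\|\cS\|$, because $\langle t,t'\rangle\geq0$. Sign all these differences as above, and move probability $2^{-j}$ within each pair in the direction given by its sign. All probabilities are now nonnegative multiples of $2^{-(j-1)}$, and no expected load has changed by more than $2^{-j}\cdot7\sqrt2\,\|\cS\|$. Repeating this down to $j=1$ gives a selection with overdraft at most $(7\sqrt2+\frac1{10})\|\cS\|<10\|\cS\|$.
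\end{proof}

\section{From Label Cover to Loads}\label{sec:lc}

A \textbf{Label Cover} instance is a bipartite multigraph $(U,W,E)$ without isolated vertices, together with a map $\pi_e:[R]\to[R]$ for each edge. A labeling gives each $u\in U$ a label $\alpha_u\in[R]$ and each $w\in W$ a label $j_w\in[R]$. It satisfies the edge $e=(u,w)$ if $\pi_e(\alpha_u)=j_w$. The \textbf{value} of the instance is the largest fraction of edges that a labeling satisfies. The PCP Theorem and parallel repetition give the following.

\begin{theorem}[\cite{ALMSS,ArSa,Raz}]\label{thm:lc}
For every $\theta\in(0,1)$ there is an $R$ such that it is NP-Hard to distinguish Label Cover instances with label set $[R]$ and value $1$ from those with value less than $\theta$.
\end{theorem}

Here is the idea of our reductions. Suppose that every selection of some instance exceeds the average load $\mu$ by a large amount at some boy. We make many copies of this instance and add extra load to all of their boys. If the Label Cover instance is satisfiable, the extra load on each copy is the exact complement of the load of one selection, so the total is level. If it is far from satisfiable, then on some copy the extra load is nearly the complement of $\mu$, and there every selection sticks out. The copies are indexed like the coordinates of the long code \cite{BGS}.

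Fix an instance, to be called the \textbf{gadget}, with set of boys $B_0$ and set of selections $\Sigma$. Fix a rational $\Lambda\geq1$ bounding all of its loads, a probability distribution on $\Sigma$ with expected load $\mu$, and a rational $\eta\in(0,1)$. Put
\[
\theta=\frac{\eta^2}{|B_0|\Lambda^2},
\]
and let $R$ be as in Theorem \ref{thm:lc}. All of these are constants.

Given a Label Cover instance, make one copy of the gadget for each pair $(w,h)$, where $w\in W$ and $h$ is a function from $[R]$ to $\Sigma$. The boy $b\in B_0$ of this copy is the \textbf{site} $(w,h,b)$. Let $X$ be the set of sites, so that $|X|=O(|W|)$. For $u\in U$ and $\alpha\in[R]$ define
\[
f_{u,\alpha}(w,h,b)=\frac1{\deg w}\sum_{e\text{ joining }u\text{ to }w}\Big(\Lambda-\ell_b\big(h(\pi_e(\alpha))\big)\Big).
\]
These numbers are nonnegative, and for each $\alpha$ and each site $\xi$,
\begin{equation}\label{eqn:fbound}
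\sum_{u\in U}f_{u,\alpha}(\xi)\leq\Lambda .
\end{equation}
A \textbf{vote} $z$ consists of a probability distribution $z_u$ on $[R]$ for each $u\in U$. It prescribes the extra load
\[
f_z(\xi)=\sum_{u,\alpha}z_u(\alpha)f_{u,\alpha}(\xi).
\]

\begin{lemma}\label{lem:lc}
\begin{enumerate}[(a)]
\item If a labeling satisfies every edge, and each $z_u$ is concentrated on $\alpha_u$, then $f_z(w,h,b)=\Lambda-\ell_b(h(j_w))$ at every site.
\item If the value is less than $\theta$, then for every vote $z$ there is a copy $(w,h)$ such that $f_z(w,h,b)\geq\Lambda-\mu_b-\eta$ for all $b\in B_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_w$ be the distribution of $\pi_e(\alpha)$, where $e=(u,w)$ is a uniformly random edge at $w$ and $\alpha$ is drawn from $z_u$. Then
\[
f_z(w,h,b)=\Lambda-\sum_{j\in[R]}q_w(j)\,\ell_b(h(j)).
\]
In case (a), $q_w$ is concentrated on $j_w$, and we are done.

For (b), suppose first that every $w$ has a label $j_w$ with $q_w(j_w)\geq\theta$. Draw each $\alpha_u$ from $z_u$. In expectation the resulting labeling satisfies at least a $\theta$ fraction of the edges at every $w$, which is impossible. Hence some $w$ has $q_w(j)<\theta$ for all $j$. For this $w$, draw $h(1),\ldots,h(R)$ independently from our distribution on $\Sigma$. Then $f_z(w,h,b)$ has mean $\Lambda-\mu_b$ and variance at most $\Lambda^2\sum_jq_w(j)^2\leq\Lambda^2\theta$. So
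\[
\mathbb{E}_h\sum_{b\in B_0}\big(f_z(w,h,b)-(\Lambda-\mu_b)\big)^2\leq|B_0|\Lambda^2\theta=\eta^2 .
\]
Any $h$ for which the sum is at most $\eta^2$ will do.
\end{proof}

\section{NP-Hardness Below the Hall Constant}\label{sec:hard}

We must now deliver the loads $f_z$ using only shapes from $\cS$. The difficulty is that the loads must be very accurate, while every boy we use to control them may himself be overdrawn by $\beta$.

As a simple case, suppose that the fragments $\frac1{10}$ and $\frac12$ are available. Take many girls, each of whom puts either $\frac12$ on a boy $d_1$ or $\frac1{10}$ on a boy $d_0$, and give $d_1$ just enough supply for all of them. An outside load $I$ on $d_1$ then forces a load of at least $(I-\beta)/5$ onto $d_0$. Both the load and the error have shrunk by a factor of five. We can compensate for the first effect by starting with a huge load. A class need not have any small fragments, but a small \emph{difference} between two fragments works just as well.

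\begin{definition}
A \textbf{lever} of $\cS$ is a triple of rationals $(p,a,c)$ with $p\geq0$ and $0<a<c$, such that
\begin{enumerate}[(i)]
\item some shape in $\cS$ has a fragment $p+a$, and
\item some shape in $\cS$ has a fragment $c$ and, if $p>0$, a further fragment $p$.
\end{enumerate}
Its \textbf{ratio} is $r=a/c$.
\end{definition}

\begin{observ}\label{obs:lever} An infinite class has levers in which both $a$ and $r$ are arbitrarily small.\end{observ}
\noindent\textbf{Reason:} Only finitely many shapes can be formed from finitely many fragment sizes, so infinitely many sizes occur. If their infimum is $0$, take $p=0$, let $c$ be any fixed size, and let $a$ be a much smaller one. Otherwise all sizes lie in some interval $[\delta,1]$ with $\delta>0$, and there are two sizes $p<p+a$ with $a$ as small as we please. Since $p<1$, a shape containing $p$ has a further fragment $c$, and $c\geq\delta$.

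\begin{theorem}\label{thm:lever}
Suppose that $\cS$ has a lever $(p,a,c)$ with ratio $r$. Then $\FMP(\cS,\beta)$ is NP-Hard whenever
\[
\frac{\beta+a}{1-r}<\gamma(\cS).
\]
\end{theorem}

\begin{proof}
Increasing $\beta$ slightly, we may assume that it is rational. Put $\beta'=(\beta+a)/(1-r)$. For the gadget take an $\cS$-instance that satisfies the Hall condition and has $\od\geq\beta'+4\eta$, for some rational $\eta\in(0,1)$. Letting its girls choose independently according to a fractional solution gives a distribution on $\Sigma$ whose expected load $\mu$ is within the supplies. Therefore
\begin{equation}\label{eqn:gap}
\text{every }\tau\in\Sigma\text{ has a boy }b\in B_0\text{ with }\ell_b(\tau)\geq\mu_b+\beta'+4\eta .
\end{equation}
The gadget's own supplies play no further role. Take a Label Cover instance, and define the copies, the sites and the numbers $f_{u,\alpha}$ as in Section \ref{sec:lc}.

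A class with a lever has a fragment smaller than $1$, and hence a shape with at least two fragments. Let $\varphi$ and $\psi$ be two fragments of such a shape.

\medskip\noindent\textbf{Parameters.} Put
\[
D=\left\lceil\frac{R\Lambda|X||U|}{r\eta}\right\rceil,\qquad
N=\left\lceil\frac{\beta DR\Lambda}{\varphi\eta}+\frac1\psi\right\rceil,\qquad
P=\left\lceil\frac{\psi ND}{c}\right\rceil .
\]
Let $m$ be the least integer for which $\omega=r^m\psi N$ is at most $\eta/|U|$. Since $\psi N\geq1$ we have $m\geq1$, and by minimality $\omega>r\eta/|U|$. Let
\[
n_{u,\alpha}(\xi)=\lfloor f_{u,\alpha}(\xi)/\omega\rfloor .
\]
By (\ref{eqn:fbound}), the sum of $n_{u,\alpha}(\xi)$ over all $u,\alpha,\xi$ is at most $R\Lambda|X|/\omega\leq D$. Also, since $|U|\omega\leq\eta$, every vote $z$ and site $\xi$ satisfy
\begin{equation}\label{eqn:floor}
f_z(\xi)-\eta\ \leq\ \omega\sum_{u,\alpha}z_u(\alpha)\,n_{u,\alpha}(\xi)\ \leq\ f_z(\xi).
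\end{equation}

\medskip\noindent\textbf{The instance.} We start with the girls and boys of all copies of the gadget, and add three kinds of components.

\begin{enumerate}[(1)]
\item \emph{Ladders.} For each site $\xi$, put $d_0(\xi)=\xi$ and add boys $d_1(\xi),\ldots,d_m(\xi)$. For each $i=1,\ldots,m$ add $P$ girls, forming \emph{stage} $i$. Each has two tradeoffs:
\[
\text{high: }\ p+a\text{ on }d_{i-1}(\xi);\qquad\qquad
\text{low: }\ p\text{ on }d_{i-1}(\xi)\text{ and }c\text{ on }d_i(\xi).
\]
The supply of $d_m(\xi)$ is $cP$. For $0<i<m$ the supply of $d_i(\xi)$ is $(p+c)P$. The supply of the site $\xi$ itself is $\Lambda+pP+a/(1-r)$.

\item \emph{Chains.} For each $u\in U$ and $\alpha\in[R]$, let $L=\sum_\xi n_{u,\alpha}(\xi)$. The chain of $(u,\alpha)$ has its own boys $y_1,\ldots,y_{L+1}$, each with supply $\varphi N$, and it has $L$ \emph{links}. Assign the links to sites so that $n_{u,\alpha}(\xi)$ of them go to $\xi$. Link $i$, assigned to $\xi$ say, consists of $N$ girls. Each has two tradeoffs:
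\[
\text{off: }\ \varphi\text{ on }y_i;\qquad\qquad
\text{on: }\ \varphi\text{ on }y_{i+1}\text{ and }\psi\text{ on }d_m(\xi).
\]

\item \emph{Voters.} For each $u\in U$ add $N$ girls. Each has one tradeoff for every $\alpha\in[R]$, which puts $\varphi$ on the boy $y_1$ of the chain of $(u,\alpha)$.
\end{enumerate}

After completing the tradeoffs with free boys we have an $\cS$-instance. The numbers $D,N,P$ are polynomial in the size of the Label Cover instance and $m$ is logarithmic, so it can be built in polynomial time.

\medskip\noindent\textbf{The loads of a selection.} Any selection defines a vote, with $z_u(\alpha)$ the fraction of the voters of $u$ who choose $\alpha$. In the chain of $(u,\alpha)$, let $o_0=Nz_u(\alpha)$, and let $o_i$ be the number of girls in link $i$ who are on. The boy $y_{L+1}$ is never overdrawn. For $1\leq i\leq L$,
\begin{equation}\label{eqn:chain}
\text{load}-\text{supply at }y_i\ =\ \varphi\,(o_{i-1}-o_i).
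\end{equation}
Now fix a site $\xi=(w,h,b)$. Let $I_m$ be the load that the links put on $d_m(\xi)$. For $1\leq i\leq m$, let $\nu_i$ be the number of girls in stage $i$ who are high, and put $I_{i-1}=a\nu_i$. Stage $i$ then puts $pP+I_{i-1}$ on $d_{i-1}(\xi)$ and $c(P-\nu_i)$ on $d_i(\xi)$. Consequently, if $\tau\in\Sigma$ is the selection made in the copy $(w,h)$,
\begin{align}
\text{load}-\text{supply at }d_i(\xi)\ &=\ I_i-c\nu_i\qquad(1\leq i\leq m),\label{eqn:ladder}\\
\text{load}-\text{supply at }\xi\ &=\ \ell_b(\tau)+I_0-\Lambda-\frac a{1-r}.\label{eqn:site}
\end{align}

\medskip\noindent\textbf{If the value is $1$.} Take a labeling that satisfies every edge. Let all voters of $u$ choose $\alpha_u$. Turn on all girls in the chains of the pairs $(u,\alpha_u)$, and turn off all girls in the other chains. By (\ref{eqn:chain}) no chain boy is overdrawn. At each site $\xi$, (\ref{eqn:floor}) gives
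\[
r^mI_m=\omega\sum_un_{u,\alpha_u}(\xi)\leq f_z(\xi).
\]
For $i=m,m-1,\ldots,1$ in turn choose $\nu_i=\lceil I_i/c\rceil$. This is at most $P$, because $I_m\leq\psi ND\leq cP$, and $I_i\leq aP\leq cP$ for $i<m$. By (\ref{eqn:ladder}) none of $d_1(\xi),\ldots,d_m(\xi)$ is overdrawn. Moreover $I_{i-1}\leq rI_i+a$, and so
\[
I_0\leq r^mI_m+\frac a{1-r}\leq f_z(\xi)+\frac a{1-r}.
\]
In the copy $(w,h)$ make the selection $\tau=h(j_w)$. By Lemma \ref{lem:lc}(a) and (\ref{eqn:site}), no site is overdrawn either. The instance is solvable.

\medskip\noindent\textbf{If the value is less than $\theta$.} Suppose that some selection has overdraft at most $\beta$, and let $z$ be its vote. A chain has at most $D$ links, so by (\ref{eqn:chain}) every link in the chain of $(u,\alpha)$ has $o_i\geq Nz_u(\alpha)-D\beta/\varphi$. At each site $\xi$ we therefore have
\[
r^mI_m\ \geq\ \omega\sum_{u,\alpha}n_{u,\alpha}(\xi)\left(z_u(\alpha)-\frac{D\beta}{\varphi N}\right)\ \geq\ f_z(\xi)-\eta-R\Lambda\,\frac{D\beta}{\varphi N}\ \geq\ f_z(\xi)-2\eta,
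\]
using (\ref{eqn:floor}), (\ref{eqn:fbound}) and the choice of $N$. By (\ref{eqn:ladder}), $c\nu_i\geq I_i-\beta$. In other words $I_{i-1}\geq r(I_i-\beta)$. Hence
\[
I_0\ \geq\ r^mI_m-\frac{r\beta}{1-r}\ \geq\ f_z(\xi)-2\eta-\frac{r\beta}{1-r}.
\]
Let $(w,h)$ be the copy provided by Lemma \ref{lem:lc}(b), and let $\tau$ be the selection made there. For every $b\in B_0$, (\ref{eqn:site}) now gives
\[
\ell_b(\tau)\ \leq\ \beta+\Lambda+\frac a{1-r}-\left(\Lambda-\mu_b-3\eta-\frac{r\beta}{1-r}\right)\ =\ \mu_b+\beta'+3\eta .
\]
This contradicts (\ref{eqn:gap}). So every selection has overdraft greater than $\beta$, and the theorem follows from Theorem \ref{thm:lc}.
\end{proof}

Theorem \ref{thm:main}(b) follows. Given an infinite $\cS$ and $\beta<\gamma(\cS)$, Observation \ref{obs:lever} provides a lever with $(\beta+a)/(1-r)<\gamma(\cS)$. Note that this argument does not use the Koml\'os bound. We can now say in what sense no better Hall-like theorem exists.

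\begin{cor}
Let $\cS$ be infinite and $\beta<\gamma(\cS)$. Suppose that some condition on $\cS$-instances with arbitrary supplies holds for all solvable instances, implies $\od(\cF)\leq\beta$, and fails exactly when there is a polynomial-size, polynomial-time checkable certificate of its failure. Then NP = co-NP. Further, unless P = NP, no polynomial-time algorithm finds a selection with overdraft at most $\beta$ in every solvable $\cS$-instance.
\end{cor}

\begin{proof}
By Theorem \ref{thm:main}(b) there is a polynomial-time map taking satisfiable Boolean formulas to solvable instances and unsatisfiable ones to instances with $\od(\cF)>\beta$. The condition fails precisely on the images of the unsatisfiable formulas, which therefore have short certificates. Likewise, running the supposed algorithm and checking its output would decide satisfiability.
\end{proof}

In applications to LP-rounding the demands of a client need not sum to one. Little depends on this.

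\begin{observ}
Allow shapes to be arbitrary finite multisets of positive rationals. Theorem \ref{thm:main}(a) still holds. The conclusion of Theorem \ref{thm:main}(b) holds whenever the shapes in $\cS$ with at least two fragments use infinitely many fragment sizes.
\end{observ}
\noindent\textbf{Reason:} Give each free boy a supply equal to his fragment. Observations \ref{obs:lp} and \ref{obs:max} are unchanged, and the proof of Theorem \ref{thm:lever} used the normalization only to find $\varphi$ and $\psi$, which now exist by hypothesis. If the sizes in question are bounded, we find levers among them as in Observation \ref{obs:lever}. If they are unbounded, then $\gamma(\cS)=\infty$ by Observation \ref{obs:max}, and any two sizes $a<c$ give a suitable lever $(0,a,c)$.

\section{Back to Unit Supplies}\label{sec:unit}

The chains and ladders need boys with large supplies. In the original FMP all supplies are $1$, and overdraft $\beta$ amounts to having $1+\beta$ copies of every boy. This is the setting of the fifth problem in \cite{Lenchner}. If the girls may spread their demands thinly, we can do without chains and ladders.

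\begin{theorem}\label{thm:unit}
Suppose that, for some $\delta\in(0,1]$, the class $\cS$ contains every shape whose fragments are all at most $\delta$. Then $\FMP(\cS,\beta)$, restricted to unit supplies, is NP-Hard for $\beta<\frac12\|\cS\|$ and is decidable in polynomial time for $\beta\geq10\|\cS\|$.
\end{theorem}

\begin{proof}
The second statement follows from Theorems \ref{thm:main}(a) and \ref{thm:norm}. For the first, choose $t\in\cS$ and a rational $\eta\in(0,1)$ with $\beta+\eta<\frac12\|t\|$. Use the gadget $\cF(A(t))$ with the uniform distribution on its selections. It has no free boys, its loads lie in $[0,1]$, and $\mu_b=\frac12$ for all $b$. Every selection puts at least $\frac12+\frac12\|t\|$ on some boy. We apply Section \ref{sec:lc} with $\Lambda=1$ and give every site the supply $1$.

For each $u\in U$ add $N=\lceil|X|/\delta\rceil$ voters. A voter who chooses $\alpha$ puts $f_{u,\alpha}(\xi)/N$ directly on each site $\xi$. By (\ref{eqn:fbound}) these fragments total at most $\delta$. Complete the tradeoff with fragments of size at most $\delta$ on free boys, so that its shape is in $\cS$. If the voters' choices define the vote $z$, their total load on $\xi$ is exactly $f_z(\xi)$.

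If the Label Cover instance has value $1$, let the voters of $u$ choose $\alpha_u$ and let the copy $(w,h)$ select $h(j_w)$. By Lemma \ref{lem:lc}(a) every site has load exactly $1$. If the value is less than $\theta$, then by Lemma \ref{lem:lc}(b), whatever the selection, there is a copy in which every site receives at least $\frac12-\eta$ from the voters. One of these sites has total load at least $1+\frac12\|t\|-\eta>1+\beta$.
\end{proof}

\begin{cor}
Fix $\delta\in(0,1]$ and consider the FMP with unit supplies in which no fragment exceeds $\delta$. Distinguishing instances that are solvable with $B$ from instances that are not solvable even with $kB$ is NP-Hard for $1\leq k<1+\sqrt{\delta/8}$, and takes polynomial time for $k\geq1+10\sqrt\delta$.
\end{cor}

\begin{proof}
Every allowed shape has $\|t\|^2\leq\delta$, and the shape with $\lceil1/\delta\rceil$ equal fragments has $\|t\|^2\geq\delta/2$.
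\end{proof}

\section{The Finite--Infinite Dividing Line}\label{sec:finite}

We return to arbitrary supplies. For a finite class the loads lie on a grid, and we can strengthen the Hall condition by first rounding the supplies down to that grid. This always gives a strict improvement.

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Let $Q$ be a common denominator of all fragments in $\cS$. Call an instance \emph{aligned} if its supplies are multiples of $1/Q$. Let $\gamma_0$ be the supremum of $\od(\cF)$ over the aligned $\cS$-instances that satisfy the Hall condition. These overdrafts are multiples of $1/Q$ and are bounded by Theorem \ref{thm:norm}, so the supremum is attained.

Rounding the supplies down to multiples of $1/Q$ preserves solvability and cannot decrease $\od(\cF)$. So testing the Hall condition on the rounded instance decides $\FMP(\cS,\gamma_0)$. It remains to prove that $\gamma_0<\gamma(\cS)$. Since $\gamma(\cS)>0$, we may assume that $\gamma_0>0$.

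Take an aligned instance attaining $\gamma_0$, with set of boys $B$, and let $\varphi$ be any fragment occurring in $\cS$. For each $b\in B$, add a girl whose only tradeoff puts $\varphi$ on $b$, and raise $s_b$ by $\varphi$. The new instance has a fractional solution with expected loads $\varphi\leq\mu_b\leq s_b$ for $b\in B$. Every selection still overdraws some $b\in B$ by at least $\gamma_0$. Let $n$ be the number of girls in this instance.

Take $M>(\gamma_0+2)/\varphi$ disjoint copies of it, and one more boy $b^*$ with supply $1$. Give every girl an additional tradeoff, her \emph{escape}, which puts $\varphi$ on $b^*$. Let $\varepsilon=1/(Mn)$, and lower the supply of every copy of every $b\in B$ by $\varepsilon\varphi$.

Let each girl escape with probability $\varepsilon$ and otherwise follow the old fractional solution. Then $b^*$ has expected load $\varphi\leq1$, and each copy of $b\in B$ has expected load $(1-\varepsilon)\mu_b\leq s_b-\varepsilon\varphi$. So the Hall condition holds. Now consider any selection. If some girl escapes from every copy, then $b^*$ is overdrawn by at least $M\varphi-1>\gamma_0+1$. Otherwise there is a copy from which nobody escapes, and one of its boys is overdrawn by at least $\gamma_0+\varepsilon\varphi$. Hence $\gamma(\cS)\geq\gamma_0+\varepsilon\varphi>\gamma_0$.
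\end{proof}

For an illustration, take the single shape $\{\frac12,\frac12\}$. The rounding theorem of \cite{Karp} gives $\gamma_0<1$, hence $\gamma_0\leq\frac12$, so the problem is easy at $\beta=\frac12$. Now add any infinite family of shapes, however small their fragments. By (\ref{eqn:example}) and Theorem \ref{thm:main}(b), the problem becomes NP-Hard for every $\beta<\frac58$.

Outside of classical marriage, however, finiteness never gains more than a constant factor. The proof of the following theorem is in Appendix \ref{app:finite}.

\begin{theorem}\label{thm:constant}
There is an absolute constant $c_0>0$ such that, for every class $\cS$ containing a shape other than $\{1\}$, the problem $\FMP(\cS,\beta)$ with arbitrary supplies is NP-Hard for $\beta<c_0\|\cS\|$ and is decidable in polynomial time for $\beta\geq10\|\cS\|$.
\end{theorem}

\section{Suggested Further Problems}

Several questions are left open by our results.
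\begin{enumerate}[1.]
\item For $\beta>\gamma(\cS)$ the Hall condition tells us that a selection with overdraft at most $\beta$ exists. For which classes can one be found in polynomial time? Algorithms for the Koml\'os problem \cite{GFL,AS} are relevant here, but they lose a constant factor.
\item Theorem \ref{thm:norm} determines $\gamma(\cS)$ only within a factor of $20$. What is the Hall constant of the class of all shapes with fragments at most $\frac12$? By Theorem \ref{thm:main}, any single instance that improves the lower bound also improves the NP-Hardness bound. Is the Hall constant of a given finite class computable?
\item For a finite class other than classical marriage, is the number $\gamma_0$ of Section \ref{sec:finite} the exact threshold?
\item Is there an extremal description of the exact threshold for unit supplies? Theorem \ref{thm:unit} gives only its order of magnitude, and only for classes containing all fine shapes.
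\end{enumerate}

\section{Appendix}

\subsection{Hardness Within a Constant Factor for Every Class}\label{app:finite}

We use the following form of the hardness of Set Splitting (see \cite{Gur} and \cite[Lemma 2]{SZ}). The input is a family of sets, each having four elements, with every element in at most four sets. There is an absolute constant $\delta_0>0$ for which it is NP-Hard to distinguish two cases. In the first, the elements can be given signs $\pm1$ so that every set sums to zero. In the second, every choice of signs leaves at least a $\delta_0$ fraction of the sets with a nonzero sum. Case 1 below follows the method of \cite{CNN}, using the matrices $A(t)$ to accommodate unequal fragments.

\begin{proof}[Proof of Theorem \ref{thm:constant}]
The polynomial-time statement follows from Theorems \ref{thm:main}(a) and \ref{thm:norm}. Let $c_0=\min\{1/21,\sqrt{\delta_0/26}\}$. Given $\beta<c_0\|\cS\|$, choose a shape $t\in\cS$ with $\beta<c_0\|t\|$. Let $k$ be its number of fragments and $t_1$ its largest fragment.

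\medskip\noindent\textbf{Case 1: $t_1^2\leq\|t\|^2/26$.} Distribute the fragments of $t$ one at a time among lists $t^{(1)},\ldots,t^{(13)}$, always adding to a list whose sum of squares is least. The final sums of squares differ by at most $t_1^2$, so each is at least $\|t\|^2/13-t_1^2\geq\|t\|^2/26$.

In a Set Splitting instance each set meets at most $12$ others. So we can color the sets with $13$ colors in such a way that intersecting sets get different colors. Replace the colored instance by $2^k$ disjoint copies of itself. This preserves both cases, and the number of sets of each color is now divisible by the order of every matrix $A(t^{(i)})$. Let $n$ be the number of sets, and let $C$ be the incidence matrix, with rows indexed by the sets. Let $A$ be an $n\times n$ block diagonal matrix in which the sets of color $i$ are covered by blocks equal to $A(t^{(i)})$.

The column of $AC$ belonging to an element is the sum of the columns of $A$ belonging to the sets that contain it. These sets have different colors, so their columns have disjoint supports and use different fragments of $t$. Thus $\cF(AC)$ is an $\cS$-instance. If some sign vector $x$ has $Cx=0$, this instance is solvable by (\ref{eqn:matrix}). In the other case every sign vector has $\|Cx\|^2\geq4\delta_0n$, and (\ref{eqn:cube}) gives
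\[
\|ACx\|^2\geq\frac{\|t\|^2}{26}\cdot4\delta_0n .
\]
Hence $\od(\cF(AC))\geq\|t\|\sqrt{\delta_0/26}>\beta$.

\medskip\noindent\textbf{Case 2: $t_1^2>\|t\|^2/26$.} Then $\beta<\|t\|/21<t_1/4$. Let $\varphi\geq\psi$ be two fragments of some shape in $\cS$ other than $\{1\}$.

Suppose that $\psi<t_1/4$. Then $(0,\psi,t_1)$ is a lever with ratio $r<\frac14$, and by Observation \ref{obs:max},
\[
\frac{\beta+\psi}{1-r}<t_1\leq\gamma(\cS).
\]
So Theorem \ref{thm:lever} applies.

Suppose instead that $\psi\geq t_1/4$. We reduce from Tripartite Matching, as is done for halves in \cite{Lenchner}. Let the three parts be $G$, $Y$ and $Z$, all of the same size, with every element in some triple. The girls are the elements of $G$. Each element of $Y$ is a boy with supply $\varphi$, and each element of $Z$ is a boy with supply $\psi$. For each triple $(g,y,z)$, the girl $g$ has a tradeoff that puts $\varphi$ on $y$ and $\psi$ on $z$. A perfect matching gives a selection with no overdraft. If there is no perfect matching, every selection uses some boy of $Y\cup Z$ twice, and overdraws him by at least $\psi>\beta$.
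\end{proof}

\end{document}
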